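# Near-optimal allocation of vector weights in binary trees with prescribed leaf depths

Claude

*Autonomous unpublished manuscript*

**Abstract** Designing a short balanced clock tree amounts to assigning vector demands (sink locations) to the leaves of a binary tree, and allocating vector weights (wires) to its nodes. The weights along each root-to-leaf path must sum to the leaf's demand, and their total norm is to be minimized. For scalar demands, sorting gives the best assignment. In the rectilinear plane the problem is shown to be strongly NP-hard under Turing reductions. The main result is an approximation scheme for weights of unrestricted sign, in every fixed dimension and every $\ell_p$ norm. For fixed $\varepsilon$ it achieves expected ratio $1+\varepsilon$ in $n^{1+o(1)}$ arithmetic operations. It also applies when each demand prescribes its own exact depth in a full binary tree, using $n^{1+o(1)}N$ operations for largest depth $N$. Both versions can be derandomized in polynomial time.

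**Keywords** Weight allocation · Binary tree optimization · Clock-tree · Steiner tree · Approximation scheme

## 1 Motivations

A clock network is often built as a balanced binary tree, so that all the sinks are reached through equally many buffers. Wimer (2016) modeled the tuning of such a tree as the allocation of non-negative weights (delays) to its nodes, where the root-to-leaf sums must equal given demands. He showed that if the demands may be permuted among the leaves, the monotonic order minimizes the total weight.

Sinks also have locations, and permuting them changes the wiring. Wiring obeys the same sum constraints, since the displacements of the wires leading to a sink add up to its location. The H-tree is such an allocation of planar weights, for demands forming a regular grid. A third coordinate can hold the deviation of a buffer from its nominal delay. Assignment and allocation should therefore be solved for *vector* demands, which have no monotonic order.

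A classical construction for irregularly placed sinks is recursive geometric matching (Cong et al. 1993), whose wirelength was bounded on average and in terms of the chip's area. Hassin et al. (2009) obtained a logarithmic ratio for the related problem of placing a bounded-degree tree on the points of a metric space. Constant ratios are known for zero-skew trees (Charikar et al. 2004), but those equalize path lengths and leave the depths free.

Unequal depths occur in repeater trees, where each branching delays the signal (Bartoschek et al. 2010). Held and Rotter (2013) gave a bicriteria algorithm that relaxes the delay bounds. Maßberg (2015) prescribed an exact depth for every sink, and proved NP-hardness when all source-to-sink paths must also be shortest paths. For exact depths with unrestricted paths, no constant ratio in polynomial time appears to have been known, even for a balanced tree in the plane.

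This paper obtains ratio $1+\varepsilon$ for that problem, for arbitrary exact depths and in every fixed dimension. The running time is almost linear for balanced trees. Unlike in Wimer's model, the coordinates of a weight may be negative.

The obstacle to using the dissection of Arora (1998) directly is that its dynamic program must describe all the levels of the tree at once. It is shown that the levels can be optimized independently in blocks of $1/\varepsilon$ (Sects. 2, 3), and that each level needs only $(\log\log n)^{O(1)}$ portals per cell (Sect. 4). The algorithm follows (Sect. 5). The balanced problem is then shown to be NP-hard in the rectilinear plane (Sect. 6).

The shifted dissection and its portals are due to Arora. Charging a detour to the distance between nearby crossings follows an idea of Kisfaludi-Bak et al. (2021).

## 2 Weight allocation subject to vector sum constraints

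Fix a dimension $k$ and an $\ell_p$ norm $\|\cdot\|$, $1\le p\le\infty$. Then $\|y\|_\infty\le\|y\|\le\|y\|_1\le k\|y\|_\infty$. Constants in $O(\cdot)$ may depend on $k$. Arithmetic, rounding and norm evaluation have unit cost.

Let $\delta_1,\dots,\delta_n\in\mathbb R^k$, $n\ge2$, be demands with integer depths $l_i$ satisfying Kraft's equality $\sum_i2^{-l_i}=1$. Let $N=\max_i l_i$, so $N<n$. A *solution* is a binary tree $T$ with root $\rho$, together with weights $w(v)\in\mathbb R^k$. Every internal node has two sons, the leaves $\mu_1,\dots,\mu_n$ have depths $l_1,\dots,l_n$, and

$$\sum\nolimits_{v\in P(\mu_i,\rho)}w(v)=\delta_i,\qquad 1\le i\le n, \tag{1}$$

where $P(v,\rho)$ is the path from $\rho$ to $v$. The cost is $\Delta(w)=\sum_{v\in T}\|w(v)\|$, and $\Delta^*$ is its minimum over all solutions.

In the *balanced* case $n=2^N$ and all $l_i=N$, so choosing $T$ means assigning the demands to the leaves. For example, take the four demands $(\pm1,\pm1)$ under $\ell_1$. Allocating each one to its own leaf costs 8. Allocating $(\pm1,0)$ to the root's sons and $(0,\pm1)$ to the leaves costs 6, and draws the letter H.

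The *position* $x(v)$ is the sum of the weights along $P(v,\rho)$. Regard the origin $o$, called the source, as the parent of $\rho$. Then $\Delta(w)$ is the total length of the edges joining the nodes to their parents. The *height* of a node, and of the edge to its parent, is $N$ minus the node's depth.

All measures below are signed and finitely supported. The unit mass at $y$ is written $[y]$, and multisets are identified with non-negative integer measures. A measure $\xi$ is *neutral* if its total mass is zero. In that case $W(\xi)$ denotes the least cost of transporting its positive part to its negative part. Two standard facts are used. First, $W$ is a norm on neutral measures. Second, if $\alpha$ and $\alpha'$ are multisets of equal size, $W(\alpha-\alpha')$ is the least length of a perfect matching between them.

Let $D_j$ be the multiset of demands with $N-l_i=j$, and let $\alpha_j$ be the multiset of positions of the internal nodes of height $j$. Put $\alpha_0=0$, $\alpha_{N+1}=\frac12[o]$ and

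$$\lambda_j=\alpha_j+D_j-2\alpha_{j+1},\qquad 0\le j\le N. \tag{2}$$

**Lemma 1** *$\Delta^*$ is the minimum of $\sum_{j=0}^NW(\lambda_j)$ over all multisets $\alpha_1,\dots,\alpha_N$ for which every $\lambda_j$ is neutral.*

*Proof* The edges of height $j$ of a solution form a perfect matching between $\alpha_j+D_j$ and $2\alpha_{j+1}$. Conversely, any such matchings give each node one parent, each internal node two sons, and the source one son. They define a solution whose cost is their total length. □

## 3 Decoupling the levels of the tree

The terms in Lemma 1 chain all the levels together. To break the chain, each level is compared with a fractional measure that depends only on the input. Define

$$\nu_0=0,\qquad \nu_{j+1}=\tfrac12(\nu_j+D_j),\qquad \zeta_j=\alpha_j-\nu_j. \tag{3}$$

**Lemma 2** *The measures in (2) and (3) satisfy*

$$\lambda_j=\zeta_j-2\zeta_{j+1},\qquad \zeta_j=-\sum\nolimits_{0\le i<j}2^{i-j}\lambda_i. \tag{4}$$

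*If all the $\lambda_j$ are neutral, then*

$$\sum\nolimits_{j=1}^{N+1}W(\zeta_j)\le\sum\nolimits_{j=0}^NW(\lambda_j)\le3\sum\nolimits_{j=1}^{N+1}W(\zeta_j).$$

*Proof* Substituting (3) in (2) gives the first identity. The second follows by induction from $\zeta_0=0$. The inequalities follow by applying the triangle inequality to (4), since $\sum_{j>i}2^{i-j}\le1$. □

In the balanced case $\nu_j=D_0/2^j$ for $j\ge1$. Minimizing $W(\zeta_j)$ is then median clustering into clusters of exactly $2^j$ demands. This is a capacitated median problem, of the kind for which Cohen-Addad (2020) gave an approximation scheme in the plane. By Lemma 2, optimizing every level separately loses a factor of at most 3.

To lose less, several consecutive levels are kept together. Assume that $t=1/\varepsilon\ge2$ is an integer, and let $s\in\{0,\dots,t-1\}$. Cut the sequence $0,1,\dots,N+1$ into *blocks* after every $j\le N$ with $j\equiv s\pmod t$. Each index $0\le j\le N$ contributes *terms* as follows:

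- If $j\not\equiv s$, it contributes the term $\lambda_j$.
- If $j\equiv s$, it contributes the two terms $\zeta_j$ and $2\zeta_{j+1}$.

Every term involves the $\alpha_j$ of only one block, and a block has at most $t$ indices and $t+1$ terms. If all the terms are neutral, then by (4) so are the $\lambda_j$, and

$$\sum\nolimits_{j=0}^NW(\lambda_j)\le\sum\nolimits_{\text{terms }\lambda}W(\lambda). \tag{5}$$

The right-hand side can thus be minimized block by block.

## 4 Routing a near-optimal tree through few portals

We may assume that some demand is nonzero. Scale the input so that $\max_i\|\delta_i\|_\infty=R=n/\varepsilon$. Since $\Delta^*\ge R$, an additive error $O(n)$ is $O(\varepsilon)\Delta^*$. Round the demands to the nearest integer points. Project the positions of an optimal solution onto $[-R,R]^k$, which lengthens no edge, and round them too. This gives a solution $T^*$ for the rounded demands, with integer positions and length $(1+O(\varepsilon))\Delta^*$.

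Let $L$ be the least power of 2 exceeding $2R$, and let $H=\log_2(2L)$. Choose a *shift* $a$ uniformly from $\{0,\dots,L-1\}^k$. The *root cell* is the cube of side $2L$ whose lowest corner has coordinates $-R-\frac12-a_c$, $1\le c\le k$. It contains $[-R,R]^k$. Divide it recursively into $2^k$ equal sons, down to *unit cells*, whose centers are integer points. A *grid solution* is a solution for the rounded demands whose positions are integer points of the root cell.

A *wall* is a hyperplane on which one coordinate equals a fixed number in $\mathbb Z+\frac12$. It is an *$r$-wall* if it belongs to the grid formed by the cells of side $r$, extended periodically. For $r=1,2,4,\dots,L$ this has probability $1/r$.

For distinct integer points $y,y'$ of the root cell, let $\tau(y,y')$ be the side of the smallest cell containing both, and let $\tau(y,y)=0$. This is a metric. If $\tau(y,y')=2r$, one of the $\|y-y'\|_1$ walls between the points is an $r$-wall. Hence, for $y,y'\in[-R,R]^k$,

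$$\mathbb E\,\tau(y,y')\le2kH\|y-y'\|. \tag{6}$$

A metric applied to an edge means the distance between the positions of its ends. An edge *leaves* a cell if exactly one of its ends lies in the cell.

For $y\ne y'$, list the cells containing $y$ but not $y'$ by increasing side, and then those containing $y'$ but not $y$ by decreasing side. The listed sides sum to less than $2\tau(y,y')$. A *route* is a polygonal line with one vertex in the closure of each listed cell, in the listed order. That vertex is its *portal* in the cell. The portal in a unit cell must be the center, so the route joins $y$ to $y'$. For $y=y'$ the route is empty.

The *central route* uses only centers. Its middle link has length at most $k\tau(y,y')/2$, and the links on either side total at most $k\tau(y,y')/4$. Its length is therefore at most $k\tau(y,y')$.

Suppose each cell $C$ has a finite set $Z_C$ of allowed portals, including its center. Let $d_Z(y,y')$ be the least length of a route through allowed portals. Then $d_Z\le k\tau$, and $d_Z$ is a metric. Indeed, the list of $(y,y'')$ is a subsequence of the list of $(y,y')$ followed by that of $(y',y'')$. The order could fail only if $y'$ belonged to a cell from each half of the list of $(y,y'')$, and such cells are disjoint.

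The following parameters are used:

- $\gamma=\varepsilon/H$, and $g$ is the least power of 2 exceeding $8k/\gamma$.
- $h$ is the least integer with $(3/2)^h\ge2k/\gamma$.
- $B=Hg^{2k}$ and $K=(h+1)HB/\varepsilon$.
- $q$ is the least power of 2 with $q\ge(1+\ln K)/\varepsilon$.
- $m=(h+1)(2kq^{k-1}+1)$.

With $\Lambda=\log_2(\varepsilon^{-1}\log_2n)$, they satisfy

$$h,\ \log H,\ \log g,\ \log B,\ \log K=O(\Lambda),\qquad m=O(\varepsilon^{1-k}\Lambda^k). \tag{7}$$

We first choose portals adapted to $T^*$, separately for each height. They serve only the analysis.

**Lemma 3** *For every shift there are portal sets $Z^j_C$, $0\le j\le N$, and a classification of the pairs $(C,j)$ into light and heavy, such that $|Z_C^j|\le2kq^{k-1}+1$ for light pairs. Writing $d_j=d_{Z^j}$, and $j(e)$ for the height of an edge $e$,*

$$\mathbb E\sum_{e\in T^*}d_{j(e)}(e)\le(1+O(\varepsilon))\Delta^*,\qquad \mathbb E\sum_{(C,j)\text{ heavy}}\operatorname{side}(C)=O(H\Delta^*/K). \tag{8}$$

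*Proof* Draw the edges of $T^*$ as segments. Translate them all by a fixed generic vector of $\ell_\infty$ norm below $\frac12$, so that no segment meets two walls at the same point. Their ends remain inside the same unit cells. Call the intersection of a segment with a wall a *crossing*, counted with multiplicity. The crossings do not depend on the shift. Their number $X$ is the $\ell_1$ length of $T^*$, so $X=O(\Delta^*)$.

Let $C$ have side $r$, $2\le r\le L$. Call $(C,j)$ heavy if some facet of $C$ holds more than $K$ crossings of height $j$. In that case $Z_C^j$ consists of the center and all the crossings of height $j$ on the boundary of $C$.

Otherwise, divide each facet into $q^{k-1}$ half-open *tiles* of side $r/q$. In each tile whose set $Q$ of crossings of height $j$ is nonempty, choose $z\in Q$ minimizing $\sum_{y\in Q}\|y-z\|$. By averaging,

$$\sum\nolimits_{y\in Q}\|y-z\|\le\frac1{|Q|}\sum\nolimits_{y,y'\in Q}\|y-y'\|. \tag{9}$$

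Let $Z_C^j$ consist of these points and the center. Unit cells and the root cell are light and have only their centers.

A crossing lies on the boundary of at most two cells of side $r$, and only if its wall is an $r$-wall. The expected number of heavy pairs of side $r$ is thus at most $2X/(rK)$. Multiplying by $r$ and summing over the sides proves the second bound in (8).

A segment passes through the boundaries of its listed cells in the listed order. Use these crossings as its portals in the non-unit cells. Restoring the untranslated ends adds $O(n)$ to the total length. For light pairs, move each portal to the chosen point of its tile. A move adds at most twice its distance.

To bound the moves, fix a height and a wall, and condition on the $k-1$ coordinates of the shift parallel to the wall. This fixes nested partitions of the wall into half-open cubes of sides $\sigma=1/q,2/q,4/q,\dots,L$. For a crossing $y$, let $Q_\sigma(y)$ be the set of crossings of this height in its cube of side $\sigma$.

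Cubes of side $\sigma$ serve as tiles only when the wall is a $q\sigma$-wall, which has conditional probability $1/(q\sigma)$. Each then serves at most two cells, and only if it holds at most $K$ crossings. By (9), the expected added length on this wall is at most

$$\frac4q\sum_y\ \sum_{\sigma:\,|Q_\sigma(y)|\le K}\ \sum_{y'\in Q_\sigma(y)}\frac{\|y-y'\|}{\sigma\,|Q_\sigma(y)|}. \tag{10}$$

Fix $y$. At most $K$ crossings $y'$ occur in its inner sums. Order them by the least $\sigma$, denoted $\sigma(y')$, for which $y'\in Q_\sigma(y)$. The $i$th satisfies $|Q_{\sigma(y')}(y)|\ge i$ and $\|y-y'\|\le k\sigma(y')$. Its contribution, summed over $\sigma\ge\sigma(y')$, is therefore at most $2k/i$.

Hence $y$ contributes at most $8k(1+\ln K)/q\le8k\varepsilon$ to (10). Summing over all $X$ crossings proves the first bound in (8). □

Heavy pairs may have many portals. They are eliminated by changing the tree so that few edges leave any cell.

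The *sites* of a non-unit cell are the $(g+1)^k$ vertices of its subdivision into $g^k$ equal cubes. They include the center. The only site of a unit cell is its center.

**Lemma 4** *For every shift there is a grid solution $\hat T$, with a route for each edge, such that all portals are sites of their cells and the following holds. For every cell $C$ and height $j$, at most $B$ edges of height $j$ leave $C$, and they use at most $m$ distinct portals in $C$. Moreover, if $\operatorname{len}(e)$ is the length of the route of $e$, then*

$$\Psi=\sum\nolimits_{e\in\hat T}\Big(\operatorname{len}(e)+\frac\gamma2\tau(e)\Big)\quad\text{satisfies}\quad\mathbb E\,\Psi\le(1+O(\varepsilon))\Delta^*. \tag{11}$$

*Proof* Let $f_j$ be the shortest-path metric of the complete graph on the integer points of the root cell, where the link $yy'$ has length

$$\min_{0\le i\le j}\,(3/2)^{j-i}\big(d_i(y,y')+\gamma\tau(y,y')\big).$$

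Let $d'_j$ be the route metric for the portal sets $\bigcup_iZ_C^i$, the union taken over $\max(0,j-h)\le i\le j$. Then

$$d'_j+\gamma\tau\le f_j\le d_j+\gamma\tau\le2k\tau,\qquad f_{j+1}\le\tfrac32f_j. \tag{12}$$

Only the first inequality needs an argument. For $i\ge j-h$ we have $d_i\ge d'_j$. For $i<j-h$ we have $(3/2)^{j-i}\gamma\tau\ge2k\tau\ge d'_j+\gamma\tau$. Thus every link is at least as long as the metric $d'_j+\gamma\tau$, and so is every path.

Let $\hat T$ minimize $F=\sum_ef_{j(e)}(e)$ over all grid solutions. Comparison with $T^*$, using (6), (8) and (12), gives

$$\mathbb E\,F(\hat T)\le(1+O(\varepsilon))\Delta^*. \tag{13}$$

Fix a height $j$ and a cell $C$ of side $r\ge2$. Consider the edges of height $j$ for which $C$ is the smallest cell containing both ends. Divide $C$ into at most $g^k$ subcells of side $\max(1,r/g)$. We claim that no two such edges $(u,v)$ and $(u',v')$ have their sons $u,u'$ in a common subcell and their parents $v,v'$ in a common subcell.

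Assume that they do. There is only one edge of height $N$, so $j<N$ and $v,v'$ are internal nodes. By (12), the $f_j$-distance between $u$ and $u'$ is at most $2kr/g$, and likewise for $v$ and $v'$. Let $(u,v)$ be the $f_j$-shorter of the two edges, and let $\ell\ge\gamma r$ be its $f_j$-length.

If $v\ne v'$, swap the sub-tree of $u'$ with that of the sibling of $u$. This preserves all depths and increases the cost of the sibling's edge by at most $2kr/g$. Now $u$ and $u'$ are the sons of $v$. Move $v$ to the position of $u$. The edges of $u$ and $u'$ originally cost at least $2\ell$, and now cost at most $2kr/g$. The cost of the edge from $v$ to its parent grows by at most $\frac32\ell$, by (12). Altogether $F$ changes by at most

$$4kr/g-\ell/2\le4kr/g-\gamma r/2<0,$$

which contradicts the choice of $\hat T$.

Each cell is therefore the smallest common cell of at most $g^{2k}$ edges of any one height, provided its side is at least 2. For an edge leaving a given cell, the smallest common cell is one of at most $H$ ancestors. This proves the bound $B$.

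Give each edge of height $j$ a route attaining $d'_j$. By (12), $\sum_e(\operatorname{len}(e)+\gamma\tau(e))\le F(\hat T)$. Whenever its portal in $C$ belongs to no $Z_C^i$ with $(C,i)$ light and $j-h\le i\le j$, move it to the center of $C$.

A heavy pair $(C,i)$ causes at most $(h+1)B$ such moves, each adding at most $k\operatorname{side}(C)$. By (8) and the choice of $K$, the expected addition is $O(\varepsilon)\Delta^*$. At most $m$ portals per cell and height remain.

Finally, move each remaining portal to a nearest site of its cell. In a cell of side $r$ this adds at most $kr/g$ to a route. The total addition for an edge $e$ is at most $2k\tau(e)/g\le\gamma\tau(e)/2$. Together with (13), this proves (11). □

## 5 Optimizing the assignment of demands and the allocation of weights

The transport costs in (5) are evaluated cell by cell. Let $\lambda$ be a neutral measure on the integer points of the root cell. A *trace* of $\lambda$ is a family $\xi=(\xi_C)$, where $\xi_C$ is a measure on the sites of $C$ of total mass $\lambda(C)$, and $\xi_C=0$ for the root cell. Its cost is

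$$|\xi|=\sum_{C\text{ non-unit}}W\Big(\xi_C-\sum_{C'\text{ son of }C}\xi_{C'}\Big). \tag{14}$$

The measures inside $W$ sum to $-\lambda$, so $W(\lambda)\le|\xi|$. A linear combination of traces is a trace of the same combination of measures, and the cost is a seminorm.

Call $\xi_C$ *simple* if, apart from the center of $C$, it has at most $hm$ atoms, whose masses are multiples of $2^{-h}$ of absolute value at most $2B$. The mass at the center is unrestricted, being determined by $\lambda(C)$. A trace is simple if all its measures are. Call $\alpha_j$ *admissible* if it is a multiset of integer points of the root cell and $|\alpha_j(C)-\nu_j(C)|\le B$ for every cell $C$.

**Lemma 5** *The multisets $\alpha_1,\dots,\alpha_N$ of $\hat T$ are admissible. Its measures $\lambda_j$, $\zeta_j$ and $2\zeta_j$ have simple traces $\xi^j$, $\varphi^j$ and $2\varphi^j$, respectively, with*

$$\sum\nolimits_j|\xi^j|\le\Psi,\qquad\sum\nolimits_j|\varphi^j|\le\Psi. \tag{15}$$

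*Proof* A route from $y$ to $y'$ with portals $z_C$ defines a trace of $[y]-[y']$. Put $[z_C]$ in the listed cells containing $y$, put $-[z_C]$ in the listed cells containing $y'$, and put zero elsewhere. The summands of (14) are the lengths of the route's links, so the cost is the route's length.

Sum these traces over the edges of height $j$, directed from son to parent, to obtain a trace $\xi^j$ of $\lambda_j$. By Lemma 4, each $\xi^j_C$ has at most $m$ atoms, with integer masses whose absolute values sum to at most $B$. Hence $\xi^j$ is simple, and $\sum_j|\xi^j|\le\sum_e\operatorname{len}(e)\le\Psi$. Also $|\lambda_j(C)|\le B$, so (4) gives $|\zeta_j(C)|\le B$, which is admissibility.

Let $\chi^j$ be the trace of $\lambda_j$ obtained in the same way from the central routes. Then $\sum_j|\chi^j|\le k\sum_e\tau(e)$. By (4), a trace of $\zeta_j$ is

$$\varphi^j=-\sum_{\max(0,j-h)\le i<j}2^{i-j}\xi^i-\sum_{0\le i<j-h}2^{i-j}\chi^i.$$

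The second sum is supported on centers. The first has at most $hm$ atoms per cell, whose masses are multiples of $2^{-h}$ of absolute value at most $B$. Thus $\varphi^j$ and $2\varphi^j$ are simple. Since $2^{-h}k\le\gamma/2$,

$$\sum\nolimits_j|\varphi^j|\le\sum\nolimits_i|\xi^i|+2^{-h}\sum\nolimits_i|\chi^i|\le\Psi.\qquad\square$$

The algorithm is as follows.

1. Scale and round the demands. Choose the shift $a$ and the residue $s$ uniformly and independently.
2. For each block, choose admissible $\alpha_j$ for its indices $1\le j\le N$, and simple traces of its terms, minimizing the total cost of these traces.
3. For each $j$, match $\alpha_j+D_j$ to $2\alpha_{j+1}$ with nearly minimum length. Return the leaves to their unrounded demands, and let $w(v)$ be the position of $v$ minus that of its parent.

Step 3 uses the deterministic algorithm of Agarwal et al. (2022). For two sets of $n$ points in fixed dimension $k$, under any $\ell_p$ norm, it finds a perfect matching of length within $1+\varepsilon$ of the minimum in time $n(\varepsilon^{-1}\log n)^{O(k)}$.

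**Theorem 1** *Fix $k$ and an $\ell_p$ norm. Given $n\ge2$ demands in $\mathbb R^k$, depths satisfying Kraft's equality with maximum $N$, and $0<\varepsilon\le\frac12$, a solution of (1) with expected cost at most $(1+\varepsilon)\Delta^*$ can be found in*

$$nN\cdot\exp\!\Big(O\big(\varepsilon^{-k}\log^{k+2}(\varepsilon^{-1}\log n)\big)\Big) \tag{16}$$

*operations. For fixed $\varepsilon$ this is $n^{1+o(1)}$ in the balanced case, and at most $n^{2+o(1)}$ in general. The ratio $1+\varepsilon$ is attained deterministically with an additional factor $O(n^k/\varepsilon^{k+1})$ in time.*

*Proof* By Lemma 5 each minimization in Step 2 is feasible, and the sum of the minima is at most

$$\sum_{j=0}^N|\xi^j|+\sum_{0\le j\le N,\ j\equiv s}\big(|\varphi^j|+2|\varphi^{j+1}|\big).$$

The traces of Lemma 5 do not depend on $s$. By (15), the average of this bound over $s$ is at most $(1+3\varepsilon)\Psi$.

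The terms produced in Step 2 have traces, so they are neutral. By Lemma 1, Step 3 therefore gives a solution with exactly the prescribed depths. By (5), its $\sum_jW(\lambda_j)$ is at most the sum of the minima. The approximate matchings lose a factor $1+\varepsilon$. Perturbing coincident points before matching, and undoing the rounding, add $O(n)$. By (11) the expected cost is $(1+O(\varepsilon))\Delta^*$, and dividing $\varepsilon$ by a constant gives the stated ratio.

It remains to implement Step 2. Fix a block. A *state* of a cell $C$ consists of:

- a non-negative integer $\alpha_j(C)$ within $B$ of $\nu_j(C)$, for each index $1\le j\le N$ of the block;
- a simple measure of total mass $\lambda(C)$ on the sites of $C$, for each term $\lambda$ of the block.

The counts in the first item determine the masses $\lambda(C)$. By (7), the number of states of a cell is at most

$$(2B+1)^t\big((g+1)^k(2^{h+2}B+1)\big)^{hm(t+1)}=\exp\big(O(\varepsilon^{-k}\Lambda^{k+2})\big). \tag{17}$$

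Every state of a unit cell has value zero. For a state of a larger cell, enumerate the states of its $2^k$ sons whose counts add up to its own. For each choice, add the sons' values and this cell's summand in (14) for every term. The minimum is the value of the state, and is infinite if there is no such choice. Each summand is a transportation problem on $O(hm)$ points. At the root cell, take the best state in which all the measures are zero. By induction on the cells, this solves Step 2 exactly.

At most $(n+1)(H+1)$ cells contain a demand or the source, and their values $\nu_j(C)$ follow from (3). In every other cell $\nu_j$, $D_j$ and $\alpha_{N+1}$ vanish. Such cells of equal side have the same table up to translation, so $H+1$ further tables suffice.

There are at most $N+2$ blocks, and the work per table is polynomial in (17). The multisets are recovered by backtracking only through cells with a positive count. As there are $n-1$ internal nodes, this takes $O(nH)$ cell visits in all. Step 3 matches $O(n)$ points in total, so (16) follows.

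Trying all $L^kt$ pairs $(a,s)$ and keeping the best solution gives the deterministic algorithm. □

## 6 Hardness of the assignment of planar demands

For $k=1$, every matching in Lemma 1 can be taken in sorted order, so the monotonic assignment remains optimal for balanced trees. We now show that the balanced problem is hard for $k=2$. The norm in this section is $\ell_1$.

Integer demands admit an optimal solution with integer positions. To see this, replace every coordinate $y$ by $\lfloor y+\theta\rfloor$, with one $\theta$ uniform in $[0,1)$. This fixes the demands and the source, and preserves the length of every edge in expectation.

The reduction is from planar three-dimensional matching. An instance consists of disjoint sets $X_1,X_2,X_3$ of equal size and a family of triples from $X_1\times X_2\times X_3$, whose element–triple incidence graph is planar. Deciding whether some of the triples form an exact cover of the elements is NP-complete, even if every element lies in two or three triples (Dyer and Frieze 1986).

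A planar graph of degree at most four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths (Valiant 1981). Draw the incidence graph in this way and scale the drawing by 16. Cover it by closed $\ell_1$ balls, called *beads*:

- Center a bead of radius 2 at each element.
- Along each edge, starting from the element, center further beads of radius 2 every 4 units, up to the point at distance 8 from the triple's vertex.
- Fill the remaining 6 units with beads of radii $(1,1,1)$ or $(2,1)$, so that the number of beads on the edge, excluding the element's bead, is even.

Distances below 16 between points of the drawing equal the distances along the drawing. Hence the beads have disjoint interiors. Two beads touch only if they are consecutive along an edge, counting the element's bead as the start, or if both are last beads at the same triple.

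Give charge $1$ to the beads of the elements of $X_1\cup X_2$, and charge $-2$ to those of $X_3$. Along each edge keep the absolute value and alternate the sign, so that the last bead has the element's charge. Let $\beta$ be the measure placing each charge at its bead's center. It is neutral. Let $A$ be the sum of all the radii.

A *network* is a finite graph with straight edges in the plane, whose vertices include the bead centers, and each of whose components has total charge zero.

**Lemma 6** *If there is a network of length at most $A$, there is an exact cover.*

*Proof* Charges are nonzero, so each center is connected to another center. Follow a connecting path until it first reaches the boundary of the bead. This initial path has length at least the radius, and lies in the open bead except for its end. These paths have total length at least $A$, so they exhaust the network's edges.

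Two of the paths can meet only at their ends. The beads of a component therefore share a common point. Since their charges sum to zero, they are either two consecutive beads or the three last beads at a triple.

Select the triples of the latter kind. An edge carries an even number of beads. Pairing backwards from the triple shows that its first bead is paired with the element's bead exactly when the triple is selected. Each element's bead is paired once, so the selected triples form an exact cover. □

**Theorem 2** *Computing $\Delta^*$ for a balanced tree in the rectilinear plane is NP-hard under polynomial-time Turing reductions, even for integer demands bounded by a polynomial in $n$. Unless P = NP, the problem has no fully polynomial approximation scheme.*

*Proof* Let $S$ be the multiset of bead centers, with one center repeated so that $|S|$ is a power of 2. Let $M\ge2$ be the least integer with $(3/2)^{M-1}\ge2W(\beta)$. Then $2^M$ is polynomially bounded.

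Consider the two balanced instances with demand multisets $S$ and $2^MS+\beta$. Denote their optima by $\Delta_0^*$ and $\Delta_1^*$. We show that an exact cover exists if and only if

$$\Delta_1^*\le\Delta_0^*+A. \tag{18}$$

Given an exact cover, group the three last beads at each selected triple, and pair the remaining beads consecutively. Define a measure $\eta$ by summing the following contributions:

- A pair with charge $2$ at $y$ and $-2$ at $y'$ contributes $[y]-[y']$.
- A selected triple at vertex $c$, whose last bead of charge $-2$ is centered at $y'$, contributes $[c]-[y']$.

Transport within the groups gives $W(\beta-2\eta)+W(\eta)\le A$. Put $\alpha_1=2^{M-1}S+\eta$, which is non-negative, and $\alpha_j=2^{M-j}S$ for $2\le j\le M$. Above height $M$, use an optimal solution for $S$. Then $\lambda_0=\beta-2\eta$, $\lambda_1=\eta$, and $\lambda_j=0$ for $2\le j<M$. Lemma 1 gives (18).

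Conversely, take an optimal solution of the second instance with integer positions. Put $\beta_0=\beta$ and $\beta_j=\alpha_j-2^{M-j}S$ for $1\le j\le M$. These are neutral integer measures, and $\lambda_j=\beta_j-2\beta_{j+1}$ for $j<M$. Write $z_j=W(\beta_j)$ and $\sigma_b=\sum_{b<j\le M}z_j$.

There is an index $0\le b\le M$ with $\sigma_b\ge2z_b$. Otherwise $z_M>0$, so $\sigma_{M-1}=z_M\ge1$ by integrality. Also $\sigma_{b-1}=\sigma_b+z_b>\frac32\sigma_b$ for $1\le b<M$. Then $\sigma_0\ge(3/2)^{M-1}\ge2z_0$, a contradiction.

For this $b$,

$$\sum_{b\le j<M}W(\lambda_j)\ge\sum_{b\le j<M}(2z_{j+1}-z_j)=\sigma_b-z_b+z_M\ge z_b+z_M.$$

Consequently

$$\Delta_1^*\ge\Big(\sum_{j<b}W(\lambda_j)+z_b\Big)+\Big(z_M+\sum_{j\ge M}W(\lambda_j)\Big). \tag{19}$$

Since $W(S-2\alpha_{M+1})\le z_M+W(\lambda_M)$, Lemma 1 shows that the second bracket is at least $\Delta_0^*$. Under (18), the first bracket is therefore at most $A$.

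Take the union of optimal matchings for the integer measures $\lambda_0,\dots,\lambda_{b-1}$ and $\beta_b$. Each of these measures has zero mass on every component of the union, and hence so does $\beta=\sum_{j<b}2^j\lambda_j+2^b\beta_b$. The union is a network of length at most $A$, and Lemma 6 gives an exact cover.

Both optima in (18) are polynomially bounded integers. A fully polynomial approximation scheme would therefore compute them exactly in polynomial time. □

## Conclusions

For vector demands, the assignment to the leaves of a balanced tree is NP-hard already in the rectilinear plane. In every fixed dimension it can nevertheless be optimized together with the weights, to any fixed accuracy, in almost linear time. Arbitrary exact depths are handled in at most almost quadratic time. The reason is identity (4), by which the influence of one level on another halves with every level between them.

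The proofs use signed weights and Kraft's equality. They do not cover coordinate-wise non-negative weights, which include the arborescences of Maßberg (2015), or depths given only as upper bounds. Whether those variants admit polynomial-time approximation schemes is left open.
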